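\documentclass{siamart220329}

\usepackage{amsfonts,amsmath,amssymb}

\newsiamremark{remark}{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\co}{{\rm co}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\spn}{{\rm span}}

\headers{Convergence threshold of the EIM}{}
\title{The convergence threshold of the empirical interpolation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the error of every iterate of the generalized empirical interpolation method, run in a real Banach space with a norming set of functionals, by the entropy numbers of the symmetric convex hull of the function class. No Lebesgue constant appears. For the classical method in the uniform norm, the best factor in this bound is $n^{\frac18\log_2n+O(\log\log n)}$. The method therefore converges on every compact set with entropy numbers $O(n^{-c\log_2n})$ when $c>1/8$, and we show that it diverges on some such set for each $c<1/8$. In $W^k_p$ with $2<p\leq\infty$, and in the worst case over $\theta$-norming sets of functionals with a fixed $\theta<1$, the threshold is $\frac14(\frac12-\frac1p)$. As a special case, the largest growth factor of Gaussian elimination with complete pivoting on real matrices of order $n$ is $n^{\frac18\log_2n+O(\log\log n)}$.
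\end{abstract}

\begin{keywords}
Empirical interpolation method, metric entropy numbers, Banach--Mazur distance, complete pivoting, growth factor, cross approximation.
\end{keywords}

\begin{MSCcodes}
41A46, 41A65, 46B07, 65D05, 65F05
\end{MSCcodes}

\section{Introduction}
A reduced model of a parametrized partial differential equation is cheap to evaluate when its data separate into functions of the parameter and functions of the space variable. The Empirical Interpolation Method (EIM) of \cite{BMNP} produces such a separation for a compact family $K$ of continuous functions. At each step, the member of $K$ that is interpolated worst joins the basis, and a point where its residual peaks joins the nodes. The generalized EIM \cite{MM,MMT} does the same in a Banach space $X$, with a set $\mathcal L$ of linear functionals in the role of the points. The iteration is also widely used as a cross approximation of matrices and bivariate functions, see \cite{Bebendorf,TT}.

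Let $\Pi_n$ be the interpolation after $n$ steps and let $E_n=\sup_{f\in K}\|f-\Pi_nf\|$. The basic question is how small $K$ has to be in order that $E_n\to0$. The usual answers involve the Lebesgue constants $\Lambda_n=\|\Pi_n\|$. Maday, Mula and Turinici \cite{MMT} compared $E_n$ with the Kolmogorov widths $d_n(K)$, and Li \cite{Li} proved that
\begin{equation}\label{Libound}
E_{n-1}\leq C(1+\Lambda_{n-1})\Big(\prod_{k=1}^{n-1}(1+\Lambda_k)\Big)^{\frac1n}\delta_{X,n}\sqrt n\,\varepsilon_n(\co(K)).
\end{equation}
Here $\varepsilon_n(\co(K))$ is the $n$th entropy number of the symmetric convex hull of $K$, and $\delta_{X,n}$ measures how far $n$-dimensional subspaces of $X$ are from being Euclidean. However, the general bound $\Lambda_n\leq2^n-1$ is attained, and the convergence theorem built on it requires approximability at the rate ${\rm e}^{-\alpha n}$ with $\alpha>\ln4$, see \cite{MNPP}. The lack of control on $\Lambda_n$ is singled out as an open issue in \cite{Li}. Two recent works go around it. Li, Wang and Zhang \cite{LWZ} change the method by exchanging nodes. Gilles \cite{Gilles} obtains rates for the smallest of the first $n$ errors, which leaves the other iterates uncontrolled because $E_n$ need not decrease.

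In this paper we estimate every iterate of the unmodified method. Suppose that $\mathcal L$ is $\theta$-norming, i.e., it determines the norm up to a factor $\theta\in(0,1]$, see \eqref{norming}. Point evaluations have this property in the uniform norm with $\theta=1$. For fixed $\theta$, Theorem \ref{mainthm} gives
\begin{equation}\label{introupper}
E_{n-1}\leq n^{O(\log\log n)}\Big(\prod_{2^j\leq n}\delta_{X,2^j}\Big)^{\frac12}\varepsilon_n(\co(K)).
\end{equation}
Thus the Lebesgue constants in \eqref{Libound} can be traded for the square root of one Banach--Mazur distance per dyadic scale. In Hilbert spaces the same theorem gives a polynomial factor.

Our second main result is that this product describes the true worst case. For the classical EIM, the best factor between $E_{n-1}$ and $\varepsilon_n(\co(K))$ is
\begin{equation}\label{introsharp}
n^{\frac18\log_2n+O(\log\log n)}.
\end{equation}
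Moreover, for every $c>0$,
\begin{equation}\label{introthreshold}
\varepsilon_n(\co(K))=O(n^{-c\log_2n})\Longrightarrow\limsup_{n\to\infty}\frac{\log_2E_n}{(\log_2n)^2}\leq\frac18-c,
\end{equation}
and equality holds for a family $K=\{G(\mu,\cdot):0\leq\mu\leq1\}$ with $G\in C^\infty([0,1]^2)$. Hence $c=1/8$ separates guaranteed convergence from possible divergence, and the same is true with $d_n(K)$ in place of the entropy numbers. In $W^k_p(\Omega)$ with $2<p\leq\infty$, the constant $1/8$ becomes $\frac14(\frac12-\frac1p)$. The lower bound in these spaces uses a suitable $\theta$-norming set, for any prescribed $\theta<1$. We prove no lower bound for $p\leq2$, or for $\theta=1$ with finite $p$.

For finitely many functions on a finite set, the classical EIM is Gaussian elimination with complete pivoting. Let $g(n)$ be the largest growth factor of this algorithm on real matrices of order $n$. Wilkinson \cite{Wilkinson} showed in 1961 that $g(n)\leq n^{0.25\ln n+O(1)}$, and Bisain, Edelman and Urschel \cite{BEU} lowered the constant $0.25$ to $0.2079$. Shah and Urschel \cite{SU} recently proved that quasi-polynomial growth does occur. Our results give
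\begin{equation}\label{introgrowth}
\lim_{n\to\infty}\frac{\ln g(n)}{(\ln n)^2}=\frac1{8\ln2}=0.1803\ldots.
\end{equation}
To our knowledge, this constant had not been determined before.

The proof of \eqref{introupper} starts from Wilkinson's use of Hadamard's inequality. It also uses the observation of \cite{BEU} that this inequality can be improved because two stages of the elimination differ by a matrix of low rank. Our new step is to estimate each row of one determinant at a different stage. The matching examples are built by repeating a construction that roughly doubles the order of a matrix.

Section \ref{secEIM} fixes the notation and describes the algorithm. Section \ref{secupper} proves the upper bounds. Section \ref{seclower} constructs the examples and derives \eqref{introsharp}--\eqref{introgrowth}.

\section{Empirical Interpolation and Elimination}\label{secEIM}
Throughout, $X$ is an infinite-dimensional real Banach space, $K\subset X$ is compact, and $\co(K)$ is the closed convex hull of $K\cup(-K)$. We write
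\begin{align*}
\varepsilon_n(\co(K))&=\inf\{\varepsilon>0: 2^n\text{ balls of radius }\varepsilon\text{ cover }\co(K)\},\\
d_n(K)&=\inf_{\dim V\leq n}\ \sup_{f\in K}\dist(f,V).
\end{align*}
Let $\delta_n=\delta_{X,n}$ be the least number such that every $n$-dimensional subspace of $X$ carries a Euclidean norm $|\cdot|$ with
\begin{equation}\label{euclid}
|v|\leq\|v\|\leq\delta_n|v|.
\end{equation}
The sequence $\delta_n$ is nondecreasing. The theorems of John and Lewis (see Section III.B of \cite{Wojtaszczyk}) give
\begin{equation}\label{deltan}
\delta_{X,n}\leq\sqrt n\ \text{ for every }X,\qquad\delta_{X,n}\leq n^{|\frac12-\frac1p|}\ \text{ for }X=W^k_p(\Omega).
\end{equation}
Here $\Omega$ is a bounded domain and $k\geq0$. The norm of $v\in W^k_p(\Omega)$ is the $\ell_p$ norm of $(\|\partial^\alpha v\|_{L_p(\Omega)})_{|\alpha|\leq k}$.

\subsection{Generalized Empirical Interpolation}
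A set $\mathcal L\subset X'$ is \emph{$\theta$-norming} if
\begin{equation}\label{norming}
\theta\|v\|\leq\max_{\ell\in\mathcal L}|\ell(v)|\leq\|v\|,\quad v\in\spn K.
\end{equation}

\begin{algorithm}
\caption{Generalized Empirical Interpolation Method}\label{EIM}
Input: a compact set $K\subset X$ and a $\theta$-norming set $\mathcal L$;

Initialization: set $\Pi_0=0$;

\textbf{For} $n=1,2,\ldots$

$\qquad$Step 1: take $f_n\in K$ maximizing $\|f-\Pi_{n-1}f\|$;

$\qquad$Step 2: set $r_n=f_n-\Pi_{n-1}f_n$ and stop if $r_n=0$;

$\qquad$Step 3: take $\ell_n\in\mathcal L$ maximizing $|\ell(r_n)|$;

$\qquad$Step 4: define
\[
\Pi_nf=\Pi_{n-1}f+\frac{\ell_n(f-\Pi_{n-1}f)}{\ell_n(r_n)}\,r_n;
\]
\textbf{EndFor}
\end{algorithm}

In Algorithm \ref{EIM}, induction shows that
\begin{equation}\label{interp}
\Pi_nf\in\spn\{f_1,\ldots,f_n\},\qquad\ell_i(f-\Pi_nf)=0\quad\text{for }i\leq n.
\end{equation}
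Thus $\Pi_n$ is the interpolation studied in \cite{MM,Li}, and $E_{n-1}=\|r_n\|$. If the algorithm stops, all later errors are defined to be zero. The \emph{classical EIM} is the case where $X=C(\overline\Omega)$ and $\mathcal L$ consists of all point evaluations. Our upper bounds hold however ties are broken, and the errors in our examples do not depend on the tie-breaking.

\subsection{Complete Pivoting}\label{subsecGE}
Let $K\subset\ell_\infty$ consist of the columns of a nonsingular real $n\times n$ matrix, padded with zeros, and let $\mathcal L$ be the set of coordinate functionals. Steps 1 and 3 then locate an entry of largest modulus in the residual matrix, and Step 4 eliminates its row and column. This is Gaussian elimination with complete pivoting. Its growth factor is $\max_{k<n}E_k/E_0$, and $g(n)$ is the supremum of this ratio over all such matrices.

\section{Convergence of the EIM}\label{secupper}
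Fix $n$ with $E_{n-1}>0$. We count the steps backwards from the $n$th one and set
\[
v_t=r_{n+1-t},\qquad a_t=\|v_t\|=E_{n-t},\qquad M_t=(a_1\cdots a_t)^{\frac1t},\qquad1\leq t\leq n.
\]
The entropy numbers will control $M_n$, while the error of interest is $M_1=E_{n-1}$.

\subsection{Volume Estimates}
The first lemma combines the volume comparison of \cite{LiSiegel} with the formula for a determinant as a product of pivots. Gilles \cite{Gilles} gives an analogous estimate in terms of singular values.

\begin{lemma}\label{entropylemma}
We have $M_n\leq\theta^{-1}(n+1)\varepsilon_n(\co(K))$.
\end{lemma}
\begin{proof}
Extend $\ell_1,\ldots,\ell_n$ from $\spn K$ to functionals of norm at most one on $X$, and let $T=(\ell_1,\ldots,\ell_n):X\to\mathbb R^n$. The vectors $r_j$ arise from the $f_j$ by a unit triangular transformation, and $\ell_i(r_j)=0$ for $i<j$. Hence
\[
\Delta:=|\det(Tf_1,\ldots,Tf_n)|=\prod_{j=1}^n|\ell_j(r_j)|\geq(\theta M_n)^n.
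\]
The set $T(\co(K))$ contains the convex hull of the points $\pm Tf_j$, whose volume is $2^n\Delta/n!$. For any $\varepsilon>\varepsilon_n(\co(K))$, it is covered by $2^n$ cubes of side $2\varepsilon$. Therefore $\Delta\leq n!(2\varepsilon)^n\leq((n+1)\varepsilon)^n$.
\end{proof}

To compare $M_1$ with $M_n$, let $Z_t=\spn\{v_1,\ldots,v_t\}$, $Z_0=\{0\}$ and
\[
x_{j,t}=f_{n+1-j}-\Pi_{n-t}f_{n+1-j},\qquad1\leq j\leq t\leq n.
\]
By Steps 1, 2 and 4 of Algorithm \ref{EIM},
\begin{equation}\label{xjt}
\|x_{j,t}\|\leq a_t,\qquad x_{j,j}=v_j,\qquad x_{j,t}-x_{j,t-1}\in\mathbb Rv_t\quad\text{for }j<t.
\end{equation}
The functional $\ell_{n+1-t}$ vanishes on $Z_{t-1}$ by \eqref{interp}. So Step 3 and \eqref{norming} imply
\begin{equation}\label{distance}
\dist(v_t,Z_{t-1})\geq|\ell_{n+1-t}(v_t)|\geq\theta a_t.
\end{equation}
No Lebesgue constant enters, because \eqref{distance} measures the distance from a residual to the span of the residuals that are selected after it.

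Let $N\leq n$ and $\Gamma\geq\delta_N/\theta$, and equip $Z_N$ with a Euclidean norm as in \eqref{euclid}. We write ${\rm vol}$ for the Euclidean volume of a parallelepiped. For $t\leq N$, the vectors $x_{1,t},\ldots,x_{t,t}$ arise from $v_1,\ldots,v_t$ by a unit triangular transformation. The Euclidean distance from $v_i$ to $Z_{i-1}$ is at least $a_i/\Gamma$ by \eqref{distance}. Consequently,
\begin{equation}\label{volume}
{\rm vol}(x_{1,t},\ldots,x_{t,t})={\rm vol}(v_1,\ldots,v_t)\geq(M_t/\Gamma)^t.
\end{equation}
The first assertion below is Wilkinson's inequality \cite{Wilkinson} in this setting.

\begin{lemma}\label{Wlemma}
Let $N\leq n$ and $\Gamma\geq\delta_N/\theta$. Then $M_t\leq\Gamma a_t$ for $t\leq N$. If $m<N\leq3m$, then
\[
M_m\leq\Gamma^3\min_{m<t\leq N}a_t.
\]
\end{lemma}
\begin{proof}
By Hadamard's inequality and \eqref{xjt}, the left side of \eqref{volume} is at most $a_t^t$. This proves the first assertion. If the minimum is attained at $t$, then $M_m^ma_t^{t-m}\leq M_t^t\leq\Gamma^ta_t^t$. Hence $M_m\leq\Gamma^{t/m}a_t\leq\Gamma^3a_t$.
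\end{proof}

The next lemma is the main step. It says that doubling the number of iterations costs essentially a factor $\sqrt\Gamma$.

\begin{lemma}\label{doubling}
Let $s\geq2$, $2s-1\leq n$ and $\Gamma\geq\delta_{2s-1}/\theta$. Then
\[
M_{s-1}\leq6\,\Gamma^{\frac3s}\sqrt{\Gamma\ln(2\Gamma)}\;M_{2s-1}.
\]
\end{lemma}
\begin{proof}
Set
\[
P=M_{s-1},\qquad Q=(a_s\cdots a_{2s-1})^{\frac1s},\qquad b=\min_{s\leq t\leq2s-1}a_t.
\]
Then $M_{2s-1}^{2s-1}=P^{s-1}Q^s$, and $P\leq\Gamma^3b$ by Lemma \ref{Wlemma}. If $Q\geq P$, then $M_{s-1}\leq M_{2s-1}$ and we are done. We may therefore assume that $Q\leq\Gamma^3b$.

We use the Euclidean structure \eqref{euclid} on $Z_{2s-1}$. There is an orthonormal basis $u_1,\ldots,u_s$ of $Z_s$ such that
\begin{equation}\label{flag}
u_i\perp v_{s+1},\ldots,v_{s+i-1},\qquad2\leq i\leq s.
\end{equation}
Indeed, if we choose the vectors in the order $u_s,u_{s-1},\ldots,u_1$, then $u_i$ is subject to only $(i-1)+(s-i)=s-1$ linear conditions. Let
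\[
\rho_i^2=\sum_{j=1}^s\langle u_i,x_{j,s}\rangle^2.
\]
Apply Hadamard's inequality to the rows of the matrix $(\langle u_i,x_{j,s}\rangle)_{i,j\leq s}$. Together with \eqref{volume} and $P\leq\Gamma^3a_s$, it gives
\begin{equation}\label{rows}
P^s\leq\Gamma^3M_s^s\leq\Gamma^{s+3}\rho_1\cdots\rho_s.
\end{equation}

For $k\geq i$, \eqref{xjt} and \eqref{flag} imply that $\langle u_k,x_{j,s}\rangle=\langle u_k,x_{j,s+i-1}\rangle$. Bessel's inequality then yields
\begin{equation}\label{tails}
\sum_{k=i}^s\rho_k^2\leq\sum_{j=1}^s|x_{j,s+i-1}|^2\leq s\,a_{s+i-1}^2,\qquad1\leq i\leq s.
\end{equation}
To turn these bounds into a bound on the product, put $y_i=sb^2+\sum_{k=i}^s\rho_k^2$ for $1\leq i\leq s+1$. For $i\leq s$, let $z_i=\ln(y_i/y_{i+1})\geq0$. We have
\[
y_i\leq2s\,a_{s+i-1}^2,\qquad\rho_i^2=y_i(1-{\rm e}^{-z_i})\leq y_iz_i,
\]
and summation by parts shows that
\[
\sum_{i=1}^siz_i=\sum_{i=1}^s\ln\frac{y_i}{sb^2}\leq s\ln\frac{2Q^2}{b^2}\leq6s\ln(2\Gamma).
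\]
The arithmetic--geometric mean inequality gives $s!\,z_1\cdots z_s\leq(6\ln(2\Gamma))^s$. Since $s!\geq(s/{\rm e})^s$ and $12{\rm e}<36$, we obtain
\[
\prod_{i=1}^s\rho_i^2\leq(2sQ^2)^s\,\frac{(6\ln(2\Gamma))^s}{s!}\leq\big(36\,Q^2\ln(2\Gamma)\big)^s.
\]
Inserting this into \eqref{rows} and multiplying by $P^{s-1}$ leads to
\[
M_{s-1}^{2s-1}\leq\Gamma^{s+3}\big(6\sqrt{\ln(2\Gamma)}\big)^sM_{2s-1}^{2s-1}.
\]
The lemma follows from $\frac{s+3}{2s-1}\leq\frac12+\frac3s$, $\frac s{2s-1}\leq1$ and $6\sqrt{\ln(2\Gamma)}\geq1$.
\end{proof}

\subsection{Error Bounds in Banach Spaces}
We now iterate Lemma \ref{doubling} over the dyadic scales.

\begin{theorem}\label{mainthm}
Let $\mathcal L$ be $\theta$-norming. Set $\Gamma_j=\delta_{X,2^j}/\theta$ and
\[
W_n=23\,\theta^{-6}\delta_{X,n}^2\prod_{j=2}^{\lfloor\log_2n\rfloor}6\sqrt{\Gamma_j\ln(2\Gamma_j)}.
\]
For every $n\geq1$, Algorithm \ref{EIM} satisfies
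\[
E_{n-1}\leq W_n\min\big\{(n+1)\varepsilon_n(\co(K)),\ \delta_{X,n}E_0\big\}.
\]
\end{theorem}
\begin{proof}
We may assume that $E_{n-1}>0$. By Lemmas \ref{entropylemma} and \ref{Wlemma}, $\theta M_n$ is bounded by the minimum on the right. It suffices to show that $M_1\leq\theta W_nM_n$, which is clear for $n=1$.

For $n\geq2$, let $J=\lfloor\log_2n\rfloor$ and $m=2^J-1$, so that $m<n\leq3m$. Lemma \ref{doubling} with $s=2^{j-1}$, $2\leq j\leq J$, gives
\[
M_1\leq M_m\prod_{j=2}^J\Gamma_j^{6/2^j}\ \prod_{j=2}^J6\sqrt{\Gamma_j\ln(2\Gamma_j)}.
\]
Since $\Gamma_j\leq2^{j/2}/\theta$, the first product is at most $2^{9/2}\theta^{-3}<23\,\theta^{-3}$. With $\Gamma=\delta_n/\theta$, Lemma \ref{Wlemma} gives $M_m\leq\Gamma^3a_t$ for $m<t\leq n$. Thus $M_m^n\leq\Gamma^{3(n-m)}M_n^n\leq\Gamma^{2n}M_n^n$, which completes the proof.
\end{proof}

\begin{corollary}\label{uppercor}
Let $\mathcal L$ be $\theta$-norming.

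(1) If $\delta_{X,n}\leq C_0n^\kappa$ for all $n$, then
\begin{equation}\label{Wasymp}
W_n\leq n^{\frac\kappa4\log_2n+O(\log\log n)},
\end{equation}
with an implied constant depending only on $C_0$, $\kappa$ and $\theta$. One may take $\kappa=\frac12$ in every space and $\kappa=|\frac12-\frac1p|$ in $W^k_p(\Omega)$.

(2) Suppose in addition that $\varepsilon_n(\co(K))$ or $d_n(K)$ is $O(n^{-c\log_2n})$ with $c>0$. Then
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\frac{\log_2E_n}{(\log_2n)^2}\leq\frac\kappa4-c.
\end{equation}

(3) If $X$ is a Hilbert space and $\beta=\log_2\big(6\sqrt{\theta^{-1}\ln(2/\theta)}\big)$, then
\[
E_{n-1}\leq46\,\theta^{-6}n^{1+\beta}\varepsilon_n(\co(K)).
\]
\end{corollary}
\begin{proof}
In (1), the binary logarithm of the $j$th factor in $W_n$ is at most $\kappa j/2+O(\log j)$, and we sum over $j\leq\log_2n$. In (3), every factor equals $2^\beta$.

For entropy numbers, (2) follows from (1) and Theorem \ref{mainthm}. For widths we use
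\begin{equation}\label{widthentropy}
\varepsilon_n(\co(K))\leq d_k(K)+6E_02^{-n/k},\qquad k=\big\lceil n/(\log_2n)^3\big\rceil.
\end{equation}
To verify \eqref{widthentropy}, let $V$ be a subspace of dimension at most $k$. The sets $K$ and $\co(K)$ have the same deviation from $V$. Best approximations from $V$ to elements of $\co(K)$ have norm at most $2E_0$, and the unit ball of $V$ is covered by $2^n$ balls of radius $3\cdot2^{-n/k}$. This proves \eqref{widthentropy}. Since $\log k/\log n\to1$, it gives $\varepsilon_n(\co(K))\leq n^{-(c-o(1))\log_2n}$, which suffices for \eqref{limsup}.
\end{proof}

\section{Sharpness and Divergence of the EIM}\label{seclower}
Fix $2<p\leq\infty$ and $0<\omega<1$, and put $\kappa=\frac12-\frac1p$. We write $e_i$ for the coordinate vectors and $A_j$ for the columns of a matrix $A$. Vectors are padded with zeros when necessary.

We call a real $t\times t$ matrix $A$ \emph{pivoted} if
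\begin{equation}\label{pivoted}
A_t=D(e_t+u),\qquad\|u\|_p\leq\omega,\qquad\|A_j\|_p<\|A_t\|_p\quad\text{for }j<t,
\end{equation}
where $D>0$ and $u\in\mathbb R^{t-1}$. Let $S(A)$ be the Schur complement of its last diagonal entry. We write $A\rightsquigarrow B$ if $B=S^k(A)$ for some $k\geq0$ and the matrices $A,S(A),\ldots,S^{k-1}(A)$ are pivoted. This relation is transitive, and it is preserved when both matrices are multiplied by the same positive number.

The examples are built by running the elimination backwards. Given a matrix $B$ of order $t-1$, a vector $u\in\mathbb R^{t-1}$, and numbers $D>0$ and $c_j$, we \emph{border} $B$ by setting
\begin{equation}\label{border}
A_j=B_j+c_j(e_t+u)\quad\text{for }j<t,\qquad A_t=D(e_t+u).
\end{equation}
Then $S(A)=B$ for every choice of the $c_j$.

\subsection{Matrices with Large Growth}
For a large integer $m$, let
\[
L=\ln m,\qquad\eta=m^{-\kappa/2},\qquad\text{so that}\quad\eta^2=m^{\frac1p-\frac12}.
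\]
Here ``large'' means $m\geq m_0$, where $m_0\geq2$ depends only on $p$ and $\omega$. For independent uniform signs $\xi_i$ and a fixed vector $z$, Hoeffding's inequality \cite{Hoeffding} says that
\begin{equation}\label{Hoeffding}
\Big|\sum_i\xi_iz_i\Big|\leq\frac L2\|z\|_2
\end{equation}
fails with probability at most $2\exp(-L^2/8)$. For large $m$, any $9m^3$ inequalities of this form therefore hold simultaneously with positive probability.

The first lemma moves the large part of an arbitrary matrix onto the diagonal.

\begin{lemma}\label{phaseone}
Let $m$ be large, and let $B$ be a matrix of order $m$ with $\|B_j\|_p\leq1$ for all $j$. There is a matrix $F$ of order $2m$ such that $F\rightsquigarrow B$ and
\begin{equation}\label{neardiagonal}
0\leq F_{jj}\leq3L,\qquad\|F_j-F_{jj}e_j\|_p\leq5\eta L,\qquad1\leq j\leq2m.
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be an orthogonal matrix of order $m$ with entries of modulus at most $\sqrt{2/m}$, for example
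\[
H_{ik}=m^{-1/2}\big(\cos(2\pi ik/m)+\sin(2\pi ik/m)\big),\qquad1\leq i,k\leq m.
\]
Let $\Xi={\rm diag}(\xi_1,\ldots,\xi_m)$, let $o_1,\ldots,o_m$ be the columns of $\Xi H$, and let $Q_k$ be the orthogonal projection onto $\spn\{o_{k+1},\ldots,o_m\}$. We claim that the signs can be chosen so that
\begin{equation}\label{flat}
|\langle o_k,B_j\rangle|\leq Lm^{-1/p},\qquad\|Q_kB_j\|_p\leq L,\qquad1\leq j,k\leq m.
\end{equation}
The sum $\langle o_k,B_j\rangle=\sum_i\xi_iH_{ik}B_{ij}$ has coefficients of $\ell_2$ norm at most $\sqrt{2/m}\,\|B_j\|_2\leq\sqrt2\,m^{-1/p}$. Thus \eqref{Hoeffding} gives the first inequality. Next, $Q_k=\Xi P\Xi$ for an orthogonal projection $P$ that depends on $k$ but not on the signs. By \eqref{Hoeffding},
\[
|(Q_kB_j)_i|^2\leq\frac{L^2}4\sum_{l=1}^mP_{il}^2B_{lj}^2.
\]
The matrix $(P_{il}^2)$ has row and column sums at most one, so it is a contraction on $\ell_{p/2}^m$. This gives the second inequality. We have used \eqref{Hoeffding} only $m^2+m^3$ times, and the claim follows.

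Now border $B$ a total of $m$ times. At the $k$th step, where $t=m+k$, take
\[
u=\eta^{-1}o_k,\qquad c_j=-\eta\langle o_k,B_j\rangle\quad\text{for }j\leq m,\qquad c_j=0\quad\text{for }m<j<t.
\]
Here $B_j$ always denotes the original column. Choose $D$ so that the new column has norm $(2+k/m)L$. Then $\|u\|_p\leq\sqrt2\,\eta\leq\omega$ and $D\leq3L$. After this step, column $j\leq m$ equals
\[
Q_kB_j-\eta\sum_{i=1}^k\langle o_i,B_j\rangle e_{m+i}.
\]
By \eqref{flat}, the two terms have norms at most $L$ and $\eta L$. The columns added earlier keep their norms $(2+i/m)L$, $i<k$. Hence every bordered matrix is pivoted.

Let $F$ be the final matrix. Since $Q_m=0$, its first $m$ columns have zero diagonal entries and norms at most $\eta L$. Each remaining column has a diagonal entry $D\leq3L$ and an off-diagonal part of norm at most $3\sqrt2\,\eta L$.
\end{proof}

The second lemma shrinks the diagonal in only $o(m)$ further steps. Behind it is the classical fact, familiar from the widths of octahedra (see \cite{Gluskin}), that for $p>2$ the columns of the identity are close in $\ell_p$ to those of a random matrix of lower rank. Here the correction must be made one rank at a time, and every intermediate matrix must be pivoted.

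\begin{lemma}\label{phasetwo}
Let $m$ be large, and let $F$ be a matrix of order $2m$ satisfying \eqref{neardiagonal}. There is a matrix $A$ of order $2m+h$, where $1\leq h\leq m/L$, such that $A\rightsquigarrow F$ and $\|A_j\|_p\leq100\eta L$ for all $j$.
\end{lemma}
\begin{proof}
Let $q=1-L^2/m$, and let $h$ be the largest integer with $q^h\geq9\eta$. Since $\eta\geq m^{-1/4}$ and $\eta\to0$, for large $m$ we have
\begin{equation}\label{parameters}
1\leq h\leq m/L,\qquad9\eta\leq q^h\leq10\eta,\qquad1-\eta^2\leq(1-\eta^2/2)q^2.
\end{equation}
Let $\xi_{s,i}$ be independent uniform signs. We border $F$ a total of $h$ times. At step $s$, where $t=2m+s$, denote the current diagonal entries by $\sigma_j^{(s)}$ and take
\begin{gather*}
D=D_s:=8Lq^s,\qquad u=\eta e_{t-1}+m^{-1/2}\sum_{i=1}^{t-2}\xi_{s,i}e_i,\\
c_j=-(1-q^2)\sqrt m\,\xi_{s,j}\,\sigma_j^{(s)}\quad\text{for }j\leq t-2,\qquad c_{t-1}=-\eta\,\sigma_{t-1}^{(s)}.
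\end{gather*}
As $t\leq3m$, we have $\|u\|_p\leq\eta+2\eta^2\leq2\eta\leq\omega$. The step multiplies the $j$th diagonal entry by $q^2$ if $j\leq t-2$, and by $1-\eta^2$ if $j=t-1$. In particular, the diagonal entries are nonnegative, do not increase, and do not depend on the signs.

\emph{The off-diagonal parts.} Fix a column $j$, and let $\bar\sigma$ be its initial diagonal entry, which is $F_{jj}$ or $D_{j-2m}$. Up to any given step, its off-diagonal part receives three kinds of contributions.

(i) There is at most one step with $j=t-1$. It contributes a vector of norm at most $\eta(1+2\eta)\bar\sigma$.

(ii) In the other steps, $|c_j|\leq2L^2m^{-1/2}\bar\sigma$. There are at most $m$ of them and they have distinct values of $t$. So the terms $c_j(e_t+\eta e_{t-1})$ add up to a vector of norm at most $4L^2\eta^2\bar\sigma$.

(iii) In a coordinate $i\neq j$, the remaining terms add up to
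\[
-(1-q^2)\sum_s\sigma_j^{(s)}\xi_{s,i}\xi_{s,j},
\]
where the sum is over the steps made so far with $i,j\leq2m+s-2$. The products $\xi_{s,i}\xi_{s,j}$ are independent uniform signs as $s$ varies. Their coefficients are deterministic, with $\ell_2$ norm at most $2L^2m^{-1/2}\bar\sigma$. Over all $i$, $j$ and all stages there are at most $9m^3$ such sums. By \eqref{Hoeffding}, we can fix the signs so that each has modulus at most $L^3m^{-1/2}\bar\sigma$. This contribution then has norm at most $2L^3\eta^2\bar\sigma$.

Since $L^3\eta\to0$, the three contributions together have norm at most $2\eta\bar\sigma$ for large $m$. Adding the initial off-diagonal part, we find that at every stage the off-diagonal part of column $j$ has norm at most
\begin{equation}\label{offdiagonal}
11\eta L\quad\text{if }j\leq2m,\qquad4\eta D_{j-2m}\quad\text{if }j>2m.
\end{equation}

\emph{The last column is the largest.} After step $s$, the last column has norm at least $D_s$. By \eqref{parameters} and \eqref{offdiagonal}, a column $j\leq2m$ has norm at most
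\[
3Lq^{2s}+11\eta L<8Lq^s=D_s.
\]
Consider next $j=2m+s'$ with $1\leq s'<s$. Put $z=q^{s-s'}\in[9\eta,1)$, so that $D_s=zD_{s'}$. The diagonal entry of this column is
\[
(1-\eta^2)q^{2(s-s'-1)}D_{s'}\leq(1-\eta^2/2)zD_s.
\]
By \eqref{offdiagonal}, the norm of the column divided by $D_s$ is at most the $\ell_p$ norm of the pair $\big((1-\eta^2/2)z,\ 4\eta/z\big)$. If $z\leq\frac12$, this is at most $\frac12+\frac49<1$. If $z>\frac12$, it is at most the $\ell_p$ norm of $(1-\eta^2/2,\ 8\eta)$. The latter is less than one for large $m$. This is immediate for $p=\infty$, and for $2<p<\infty$ it follows from
\[
(1-\eta^2/2)^p+(8\eta)^p\leq1-\eta^2/2+8^p\eta^p<1.
\]

Thus every bordered matrix is pivoted. In the final matrix the last column is the largest, and its norm is at most $D_h(1+2\eta)\leq100\eta L$.
\end{proof}

Together, the two lemmas gain a factor $m^{\kappa/2}/(100\ln m)$ while the order roughly doubles. Up to logarithms, this is all that Lemma \ref{doubling} allows.

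\begin{proposition}\label{matrices}
For every $n\geq m_0$ there are a matrix $A^{(n)}$ of order $n$, whose columns have $\ell_p$ norm at most one, and a $1\times1$ matrix $(\gamma_n)$ such that
\[
A^{(n)}\rightsquigarrow(\gamma_n),\qquad\gamma_n\geq n^{\frac\kappa4\log_2n-O(\log\log n)}.
\]
The implied constant depends only on $p$ and $\omega$.
\end{proposition}
\begin{proof}
Start from $m_0^{-1}{\rm diag}(1,2,\ldots,m_0)\rightsquigarrow(m_0^{-1})$. Given the current matrix of order $m_i$, apply Lemmas \ref{phaseone} and \ref{phasetwo} and divide the result by $100m_i^{-\kappa/2}\ln m_i$. The new matrix again has columns of norm at most one, and its order satisfies
\[
2m_i\leq m_{i+1}\leq2m_i\Big(1+\frac1{2\ln m_i}\Big).
\]
The left inequality gives $m_i\geq2^{i+1}$, whence $2\ln m_i\geq i+1$. The right inequality then gives $m_i\leq(i+1)2^im_0$.

Let $I$ be the largest index with $m_I\leq n$, so that $I=\log_2n-O(\log\log n)$. The matrix of order $m_I$ reduces to the number
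\[
\gamma=\frac1{m_0}\prod_{i=0}^{I-1}\frac{m_i^{\kappa/2}}{100\ln m_i}\geq\frac{2^{\kappa I(I-1)/4}}{m_0(100\ln n)^I}.
\]
Finally, border it up to order $n$ with $u=0$, $c_j=0$ and strictly increasing values $D\in(1,2]$, and divide by two. The proposition holds with $\gamma_n=\gamma/2$.
\end{proof}

\subsection{Optimal Factors}
We realize these matrices in two settings.
\begin{enumerate}
\item[(C)] The classical EIM in $X=C(\overline\Omega)$. Here $p=\infty$ and $\kappa=\frac12$, and we take $\omega=\frac12$.
\item[(W)] $X=W^k_p(\Omega)$ with $k\geq0$ and $2<p\leq\infty$, and $0<\theta<1$ is fixed. We take $\omega$ so small that $\theta(1+\omega)<1$.
\end{enumerate}
Let $\mathcal C_n$ be the least number such that
\[
E_{n-1}\leq\mathcal C_n\,\varepsilon_n(\co(K))
\]
for every compact set $K\subset X$ and every run of Algorithm \ref{EIM}. In (C), $\mathcal L$ is the set of point evaluations. In (W), the inequality is required for every $\theta$-norming set $\mathcal L$.

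\begin{theorem}\label{sharpthm}
In both settings (C) and (W),
\[
\mathcal C_n=n^{\frac\kappa4\log_2n+O(\log\log n)}.
\]
The largest growth factor of complete pivoting satisfies
\[
g(n)=n^{\frac18\log_2n+O(\log\log n)}.
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{mainthm} and \eqref{Wasymp}. For $g(n)$ we use the bound in terms of $E_0$ and Subsection \ref{subsecGE}. The lower bound for $g(n)$ is Proposition \ref{matrices} with $p=\infty$, because the last diagonal entry of a pivoted matrix is then its unique entry of largest modulus.

For $\mathcal C_n$, take nonnegative smooth functions $\varphi_1,\varphi_2,\ldots$ of norm one, with disjoint compact supports in $\Omega$. The map $Tx=\sum_ix_i\varphi_i$ satisfies $\|Tx\|=\|x\|_p$ for finitely supported $x$. In (W), extend each functional $Tx\mapsto x_i$ to some $\psi_i\in X'$ of norm one, and use the $\theta$-norming set
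\begin{equation}\label{sensors}
\mathcal L=\{\psi_1,\psi_2,\ldots\}\cup\{\ell\in X':\|\ell\|\leq\theta\}.
\end{equation}

Suppose that the nonzero residuals at some stage are the images under $T$ of the columns of a pivoted matrix $A$ of order $t$. By \eqref{pivoted}, Step 1 selects the residual $r=DT(e_t+u)$. In (C), $|r|$ is maximal exactly where $\varphi_t=1$. In (W), $\psi_t(r)=D$, whereas $|\psi_i(r)|\leq\omega D<D$ for $i\neq t$ and $\theta\|r\|\leq\theta(1+\omega)D<D$. In either case, Step 3 selects a functional that maps $Tx$ to $x_t$. The next residuals are therefore the images of the columns of $S(A)$, together with zero.

For $K=\{TA^{(n)}_j:1\leq j\leq n\}$, induction now gives $E_{n-1}=\gamma_n$. Since $\varepsilon_n(\co(K))\leq1$, we conclude that $\mathcal C_n\geq\gamma_n$.
\end{proof}

The result extends to larger classes of spaces. Let $q_X\in[2,\infty]$ be the infimum of the numbers $q$ for which $X$ has cotype $q$. For a general $X$, define $\mathcal C_n$ as in (W).

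\begin{corollary}\label{typetwo}
Suppose that $q_X=\infty$, or that $X$ has type $2$ and $q_X>2$. For every fixed $\theta\in(0,1)$,
\[
\lim_{n\to\infty}\frac{\log_2\mathcal C_n}{(\log_2n)^2}=\frac14\Big(\frac12-\frac1{q_X}\Big)=\frac14\lim_{n\to\infty}\frac{\log\delta_{X,n}}{\log n}.
\]
\end{corollary}
\begin{proof}
A space of type $2$ and cotype $q$ satisfies $\delta_{X,n}\leq C(X,q)n^{1/2-1/q}$, see \cite{KRT}. Letting $q\downarrow q_X$, or using \eqref{deltan} if $q_X=\infty$, bounds the upper limit of $\log\delta_{X,n}/\log n$. Theorem \ref{mainthm} and \eqref{Wasymp} then bound the upper limit for $\mathcal C_n$.

Put $p=q_X$. By the Maurey--Pisier theorem \cite{MP}, for all $n$ and $\epsilon>0$ there is a linear map $T:\mathbb R^n\to X$ with $\|x\|_p\leq\|Tx\|\leq(1+\epsilon)\|x\|_p$. The Banach--Mazur distance from $\ell_p^n$ to $\ell_2^n$ is $n^\kappa$, so $\delta_{X,n}\geq n^\kappa$. The coordinate functionals on the range of $T$ have norm at most one, and we define $K$ and $\mathcal L$ as in the preceding proof. The selections made there rest on finitely many strict inequalities, which persist when $\epsilon$ is small enough depending on $n$. Hence $\mathcal C_n\geq\gamma_n/2$.
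\end{proof}

\subsection{Divergent Examples of the EIM}
It remains to show that a single compact set attains \eqref{limsup}.

\begin{theorem}\label{threshold}
Let $c>0$. In setting (C), and in setting (W) with the functionals \eqref{sensors}, there is a compact set $K$ such that
\[
\varepsilon_n(\co(K))+d_n(K)=O(n^{-c\log_2n}),\qquad\limsup_{n\to\infty}\frac{\log_2E_n}{(\log_2n)^2}=\frac\kappa4-c.
\]
In particular, the errors are unbounded if $c<\kappa/4$. In setting (C) with $\overline\Omega=[0,1]$, one can take $K=\{G(\mu,\cdot):0\leq\mu\leq1\}$ with $G\in C^\infty([0,1]^2)$.
\end{theorem}
\begin{proof}
Let $\phi(x)=x^{-c\log_2x}$, which is decreasing for $x\geq1$. We choose integers $n_1,n_2,\ldots$ recursively, and set
\[
N_0=0,\qquad N_i=n_1+\cdots+n_i,\qquad\tau_i=\phi\big(N_i(\log_2N_i)^4\big).
\]
Let $K_i$ consist of the columns of $\tau_iA^{(n_i)}$, realized as in the proof of Theorem \ref{sharpthm} by the functions $\varphi_j$ with $N_{i-1}<j\leq N_i$. Choose $n_i\geq\max\{m_0,2^i,N_{i-1}\}$ so large that $\tau_i$ is smaller than every nonzero error in the separate runs on $K_1,\ldots,K_{i-1}$. The set $K=\{0\}\cup\bigcup_iK_i$ is compact, because $\tau_i\to0$.

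The functionals selected for one block vanish on all the other blocks. By the choice of $n_i$, the algorithm therefore completes the blocks one after another, and
\[
E_{N_i-1}=\tau_i\gamma_{n_i}\geq N_i^{(\frac\kappa4-c-o(1))\log_2N_i},
\]
where we used $n_i\leq N_i\leq2n_i$.

For large $n$, let $k$ be as in \eqref{widthentropy}, and choose $i$ with $N_{i-1}\leq k<N_i$. Then $k\leq n\leq k(\log_2k)^4\leq N_i(\log_2N_i)^4$. Approximating from the span of the first $i-1$ blocks, we get
\[
d_n(K)\leq d_k(K)\leq\tau_i\leq\phi(n).
\]
Now \eqref{widthentropy} gives $\varepsilon_n(\co(K))=O(\phi(n))$, and \eqref{limsup} gives the matching upper bound for $E_n$.

For the last assertion, fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\geq0$ and $\max\varphi=1$. Divide $[2^{-i},2^{1-i}]$ into $n_i$ equal intervals, and realize the $i$th block by the copies $\varphi_{i,1},\ldots,\varphi_{i,n_i}$ of $\varphi$ rescaled to these intervals. Define
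\[
G(\mu,x)=\sum_{i\geq1}\tau_i\sum_{a,b=1}^{n_i}A^{(n_i)}_{ab}\varphi_{i,a}(x)\varphi_{i,b}(\mu).
\]
The derivatives of order $r$ of the $i$th term are $O(\tau_i(2^in_i)^r)=O(\tau_in_i^{2r})$. These bounds are summable for every $r$, so $G$ is smooth. Its slices form the set $\{\lambda f:0\leq\lambda\leq1,\ f\in K\}$, which has the same symmetric convex hull, widths and EIM errors as $K$.
\end{proof}

\begin{remark}
The direct sum above needs only superpolynomial growth to produce a divergent smooth example. For $p=\infty$, such growth was first established in \cite{SU}. The location of the threshold requires both Lemma \ref{doubling} and Proposition \ref{matrices}.
\end{remark}

\section{Concluding Remarks}
For norming sets of functionals, every error of the EIM is controlled by the entropy numbers and the geometry of the space alone. We identified the leading term in the exponent of the best factor for the classical method and, when $\theta<1$, for Sobolev spaces with $p>2$. The examples have very large dimension and do not describe typical performance. When the Lebesgue constants of a particular family grow polynomially, \eqref{Libound} remains the better estimate in these spaces.

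Several questions are left open. We do not know the next term in the exponent of \eqref{introsharp}, and so we do not decide the borderline case $c=1/8$. For $1\leq p<2$ we have only the upper bound, since both Lemmas \ref{phaseone} and \ref{phasetwo} use $p>2$. For $2<p<\infty$ our examples do not cover $\theta=1$. Finally, point evaluations do not satisfy \eqref{norming} on general subspaces of $L_p(\Omega)$ with $p<\infty$, so Theorem \ref{mainthm} does not in general apply to the variant of the EIM that combines them with an $L_p$ selection of the basis.

\end{document}
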